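# AN ALGORITHM OF OPTIMAL EXPECTED ORDER FOR EXTENDED LEAST SQUARES PROBLEMS WITH RANDOM, REDUNDANT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mean and a variance together gives the extended least-squares objective. Bell and Schumitzky treat it with first derivatives and linear least-squares subproblems, and prove that limit points are stationary. General worst-case theory adds evaluation bounds that are powers of $1/\epsilon$. We determine the cost averaged over the data. Suppose that the parameters lie in a compact convex set, that the data have a bounded and rapidly decreasing density, and that the first derivatives of the model satisfy a redundancy condition. For twice continuously differentiable models with known derivative bounds, we give an algorithm with the same ingredients whose iterates converge almost surely. It reaches an $\epsilon$-stationary point in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ expected evaluations. No method based on pointwise evaluations has a smaller order for all such models. More generally, we find the optimal order for each given modulus of continuity of the second derivatives. The constants in the upper bounds depend on the model and the density, and can be exponential in the size of the problem.

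**Key words.** Extended least squares, Gauss-Newton method, average-case complexity, lower bounds

**AMS subject classifications.** 65K05, 65Y20, 90C26, 62J02

## 1. Introduction

**1.1. Background.** Bell and Schumitzky [6, Theorem 3.2], building on [5], extend the Gauss-Newton method to models whose variance depends on unknown parameters. Their theorem says that every limit point of the iterates is stationary. It gives neither convergence of the sequence nor a rate. They close by asking how to handle vector measurements and how to accelerate the method.

Their convergence proof does not use the fact that the data are random. We show that this fact yields convergence and an exact order of complexity. We work with the following model.

*Assumption 1.1.* The sets $C\subset\mathbf R^n$ and $D\subset\mathbf R^m$ are nonempty, compact and convex, and $m=0$ is allowed. Put $\Theta=C\times D$, $\theta=(x,u)$ and $p=n+m$. For $j=1,\dots,N$, the measurement $y_j\in\mathbf R^{d_j}$ has a mean model $S_j(x)$ and a symmetric positive definite covariance model $V_j(s,u)$. These are twice continuously differentiable near $C$ and $S_j(C)\times D$, respectively. With $W_j(\theta)=V_j(S_j(x),u)$, the objective is
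$$
L(\theta)=\frac12\sum_{j=1}^N\Big[\log\det W_j(\theta)+(y_j-S_j(x))^TW_j(\theta)^{-1}(y_j-S_j(x))\Big].
$$

*Assumption 1.2.*

1. The vector $y=(y_1,\dots,y_N)\in\mathbf R^d$ has a density $\pi$, and $(1+|y|)^a\pi(y)$ is bounded for every $a>0$.
2. For each $\theta\in\Theta$ and each nonzero subspace $U\subseteq\mathbf R^p$, there are at least $2\dim U+1$ indices $j$ for which the derivative of $(S_j,W_j)$ at $\theta$ is not identically zero on $U$.

*Remark 1.1.* Every nondegenerate normal law satisfies the first condition. The measurements need not be independent, and the model need not be correct. The second condition, which we call *redundancy*, holds if the Fisher information of the normal model stays nonsingular whenever $2p$ measurements are deleted. Unlike [6], we do not assume a smooth minimizer with respect to $u$, but we do confine $u$ to a compact set.

For a differentiable function $\phi$ we measure stationarity by the number $\chi_\phi(\theta)\ge0$ defined by
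$$
\tfrac12\chi_\phi(\theta)^2=\max\{-\nabla\phi(\theta)^Th-\tfrac12|h|^2:\ \theta+h\in\Theta\}. \tag{1.1}
$$
For continuously differentiable $\phi$ it is continuous in $\theta$. It equals $|\nabla\phi(\theta)|$ when $\theta-\nabla\phi(\theta)\in\Theta$. It vanishes exactly when $0\in\nabla\phi(\theta)+N_\Theta(\theta)$, where $N_\Theta$ is the normal cone. We call $\theta$ *$\epsilon$-stationary* if $\chi_L(\theta)\le\epsilon$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. The model *has modulus $\omega$* if, for some $\eta\in(0,1]$, the second derivatives of $S_j$ and $W_j$ at any two points $\theta,\theta'$ within distance $\eta$ of $\Theta$ differ by at most a constant times $\omega(|\theta-\theta'|)$. Every model in Assumption 1.1 has the modulus $\omega\equiv1$. For $0<\epsilon\le1/4$ define
$$
b_i=\max\Big\{i,\frac1{\omega(2^{-i})}\Big\},\qquad \sigma(I)=\sum_{i=2}^I\frac1{\log_2b_i},\qquad \Psi_\omega(\epsilon)=\sigma\big(\lceil\log_2(1/\epsilon)\rceil\big). \tag{1.2}
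$$

Our main result is that, under Assumptions 1.1 and 1.2, the optimal order of the expected number of evaluations for models with modulus $\omega$ is $\Psi_\omega(\epsilon)$. Theorem 3.1 gives the upper bound, for an algorithm that is supplied with $\omega$, $\eta$ and a derivative bound. Theorem 5.1 gives the lower bound. Some cases follow.

| Order of $\omega(t)$ as $t\to0$ | Order of $\Psi_\omega(\epsilon)$ |
|---|---|
| $1$ (the smoothness assumed in [6, Theorem 3.2]) | $\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| $(\log(1/t))^{-a}$, $a>0$ | $\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| $\exp(-(\log(1/t))^a)$, $0<a<1$ | $(\log(1/\epsilon))^{1-a}$ |
| $t^a$, $0<a\le1$ | $\log\log(1/\epsilon)$ |

Under the same two assumptions, the method of [6] converges almost surely and takes $O(\log(1/\epsilon))$ expected iterations (Theorem 3.2). That order cannot be lowered for their method (Counter Example 2.3).

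Aravkin and Burke [3] obtain the limit-point conclusion for covariance matrices, using convex subproblems with a logarithmic term. Whole-sequence convergence of descent methods is known for analytic objectives and can fail for smooth ones [1]. With convex constraints and unrestricted dimension, the optimal deterministic worst-case cost has order $\epsilon^{-2}$ using first derivatives, and $\epsilon^{-3/2}$ using Lipschitz second derivatives [10]. Without constraints and with a Lipschitz Hessian, $\tilde O(p+p^{1/3}\epsilon^{-3/2})$ gradients suffice [2]. These bounds hold for each data vector. Ours depend far more weakly on $\epsilon$, but they are averages.

Averaging over noise in an arbitrary instance is the idea of smoothed analysis [14]. Cortild and Cartis [7] apply it to continuous optimization, including gradient descent on perturbed radially monotone functions. Hu and Ye [11] prove linear convergence for generic data in least squares over smooth varieties. The closest sharp result that we know is due to Novak, Ritter and Woźniakowski [12]. They find the average cost $\log\log(1/\epsilon)$ for a zero of a scalar function drawn from an $r$-fold Wiener measure, $r\ge2$. There the entire function is random. Here the model is fixed, and only finitely many data values are random. To our knowledge the law (1.2) is new, including its case $\omega\equiv1$.

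We borrow several tools:

- the normal map of Robinson [13];
- the covering of near-critical values, due to Yomdin [16], with a first-moment count of Kac-Rice type [4];
- power counting for integrals [15];
- Dorronsoro's estimate [8], by which a Lipschitz map is nearly affine at most places and scales.

We prove the forms that we need. Finite-difference curvature models are standard (see, for example, [9]), and evaluations and projections are also counted separately in [10].

**1.2. Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert z\rvert$ | Euclidean norm (Frobenius norm for a matrix) |
| $e_a$ | The $a$-th coordinate vector |
| $Pz$ | The minimizer of $\lvert\theta-z\rvert^2$ over $\theta\in\Theta$ |
| $R$ | The least number in $\{1,2,4,\dots\}$ with $\lvert y\rvert\le R$ |
| $Y_R$ | The set of data vectors that share a value of $R$ |
| $c,c_1,c_2,\dots$ | Positive constants independent of $y$, $R$, $\epsilon$, the scale and the starting point |
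| $K$ | A quantity of the form $cR^c$ |

The values of $c$ and $K$ may change from line to line. An *evaluation* returns all the model functions and their first derivatives at one point.

## 2. Examples

**2.1. The indomethacin model.** The biological example in [6] has eleven distinct times $t_j$, the variance model $V_j(s,u)=u^2s^2$, and
$$
S_j(x)=\exp(x_1-e^{x_2}t_j)+\exp(x_3-e^{x_4}t_j).
$$
Suppose that $x_2>x_4$ on $C$ and that $D\subset(0,\infty)$. We check redundancy, with $p=5$.

If $U$ contains a vector with nonzero $u$-component, that vector changes $S_j$ or $W_j$ to first order for all $11\ge2\dim U+1$ indices.

Otherwise $U$ consists of directions in $x$. The derivative of $S_j$ in a nonzero direction is the value at $t_j$ of a nonzero function
$$
(\alpha_1+\alpha_2t)\exp(-e^{x_2}t)+(\alpha_3+\alpha_4t)\exp(-e^{x_4}t).
$$
Such a function has at most three real zeros, so any four of the gradients $\nabla S_j$ are independent. At most $4-\dim U$ of them vanish on $U$. This leaves at least $7+\dim U\ge2\dim U+1$ indices.

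The model is smooth, so for normal data Theorem 3.1 gives $O(\log\log(1/\epsilon))$ expected evaluations.

**2.2. The role of Assumption 1.2.** Let $\phi$ be any twice continuously differentiable function near $C$, let $m=0$, and let all variances equal one.

For each coordinate $x_a$ take three measurements with mean $x_a/\sqrt3$. Add one with mean $(c+2\phi(x)-|x|^2)^{1/2}$, where $c$ is large. This model is redundant, and $L=\phi+c/2$ when $y=0$.

Alternatively, take a single measurement with mean $\phi(x)$. For every $y\le\min_C\phi-1$ we have $\nabla L=(\phi-y)\nabla\phi$, and hence $\chi_L\ge\chi_\phi$.

Thus, if either part of Assumption 1.2 is simply omitted, the problem contains the worst case of general smooth minimization.

**Counter Example 2.3.** The method of [6], restated in Theorem 3.2, does not attain the order $\Psi_\omega$. Let $m=0$ and $C=[-1/4,1/4]$. Take $S_1=S_2=S_3=x$ with variance 3, and $S_4=x^2/2$ with variance 1. With $\bar y=(y_1+y_2+y_3)/3$,
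$$
L'(x)=x-\bar y+(x^2/2-y_4)x.
$$
For normal data, the event that $|\bar y|\le1/32$ and $1/2\le y_4\le3/4$ has positive probability. On this event $1/4\le L''\le3/4$ on $C$, and $L'$ has an interior zero. Also $\chi_L=|L'|$ and $L'(1/4)\ge1/32$.

Each step has the form $-\lambda L'(x)/(1+x^2)$ with $0<\lambda\le1$, so it leaves at least a quarter of $|L'|$. From $x^0=1/4$ we get $\chi_L(x^k)\ge4^{-k}/32$. The expected number of iterations is therefore at least of order $\log(1/\epsilon)$.

## 3. Algorithm

The objective is a quadratic polynomial in the data:
$$
L(\theta)=\sum_{|\nu|\le2}y^\nu L_\nu(\theta). \tag{3.1}
$$
Here $\nu$ is a multi-index, and each $L_\nu$ is a smooth function of the $S_j$ and $W_j$. Hence there is a constant $\Lambda_0\ge1$ such that, for every $y$,
$$
\Lambda=\Lambda_0R^2,\quad f=L/\Lambda\qquad\text{satisfy}\qquad|\nabla f|\le\tfrac14,\quad|\nabla^2f|\le\tfrac14\quad\text{on }\Theta.
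$$
If the model has modulus $\omega$, then so does $\nabla^2f$, with a constant independent of $y$. This follows from the chain rule and $\omega(t)\ge\min\{t,1\}$.

Let $M(a)$ be the maximum in (1.1) for $\phi=L$, with $a|h|^2$ in place of $|h|^2$. Then $M(a)$ is nonincreasing in $a$. Shrinking $h$ toward zero shows that $aM(a)$ is nondecreasing. Since $\chi_f^2=2M(\Lambda)/\Lambda$,
$$
\chi_L/\Lambda\le\chi_f\le\chi_L. \tag{3.2}
$$

For $i\ge2$ set
$$
\beta=\frac1{8p+18},\qquad t_i=2^{-i},\qquad\Omega_i=b_i^{\beta},\qquad r_i=\Omega_i^2t_i.
$$
The definition of a modulus gives
$$
i\le b_i\le2^i,\qquad b_i\le b_{i+1}\le2b_i,\qquad r_i\le2^{-i/2},\qquad r_{i+1}\le r_i/\sqrt2. \tag{3.3}
$$
Finally, write $F(z)=\nabla f(Pz)$.

**THEOREM 3.1.** *Suppose that Assumption 1.1 holds, that the model has modulus $\omega$, and that $\omega$, $\eta$ and $\Lambda_0$ are given. The algorithm below has the following property.*

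*(a) For every $y$, each limit point $\hat\theta$ of $\{\theta^k\}$ satisfies $0\in\nabla L(\hat\theta)+N_\Theta(\hat\theta)$.*

*If Assumption 1.2 also holds, there is a constant $c$ such that the following are true for all $0<\epsilon\le1/4$, even if $\theta^0$ depends on $y$.*

*(b) The expected value of $\sum_k|\theta^{k+1}-\theta^k|$ is at most $c$. In particular, the whole sequence converges almost surely.*

*(c) The expected number of evaluations in all iterations with $\chi_L(\theta^k)>\epsilon$ is at most $c\,\Psi_\omega(\epsilon)$.*

*(d) The expected number of projections in those iterations is at most $c\log(1/\epsilon)$.*

> *Step 0:* Pick $\theta^0\in\Theta$, evaluate the model there, and put $k=0$.
>
> *Step 1:* Put $\theta=\theta^k$ and $z_0=\theta-\nabla f(\theta)$. If $\chi_f(\theta)=0$, stop and regard the sequence as constant from here on. Otherwise define the *level* $i\ge2$ by $t_i/2<\chi_f(\theta)\le t_i$. Write $t,\Omega,r$ for $t_i,\Omega_i,r_i$.
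>
> *Step 2:* If $b_i=i$, define
> $$\tilde F(z)=F(z_0)+B(z-z_0),\qquad Be_a=\frac{F(z_0+re_a)-F(z_0)}r.$$
> If $b_i>i$, define
> $$\tilde F(z)=\nabla f(\theta)+B(Pz-\theta),\qquad Be_a=\frac{\nabla f(\theta+\eta te_a)-\nabla f(\theta)}{\eta t}.$$
>
> *Step 3:* Put $w_0=\theta$. For $l=0,1,\dots$ compute
> $$w_{l+1}=Pz_l,\qquad\rho_l=|w_{l+1}-w_l|,\qquad z_{l+1}=w_{l+1}-\tilde F(z_l).$$
> End at the first index $l=q$ for which $\rho_q\le t/\Omega$ or $\rho_0+\dots+\rho_q>r/2$.
>
> *Step 4:* Among those of $w_1,w_q,w_{q+1}$ that are within distance $2r$ of $\theta$, let $\theta^{k+1}$ have the least value of $f$. Increase $k$ by one and return to Step 1.

*Remark 3.1.* The only subproblems are projections, which are linear least-squares problems over $\Theta$. An iteration uses at most $p+3$ evaluations and $p+q+1$ projections, and the stopping rule gives $q\le\Omega^3/2$. When $\omega\equiv1$, only the first formula in Step 2 is used, and every evaluation is at a feasible point.

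The next theorem concerns the method of [6], written for vector measurements. Let $\ell_j(s,u)$ be the $j$-th term of $L$, including the factor $1/2$, with $s$ in place of $S_j(x)$. Define $G(x)=\min_{u\in D}L(x,u)$ and
$$
A(\theta,h)=\frac12\sum_{j=1}^N\Big|W_j(\theta)^{-1/2}\big[S_j'(x)h+W_j(\theta)\nabla_s\ell_j(S_j(x),u)\big]\Big|^2.
$$
For scalar measurements this is the linear least-squares objective in [6, Theorem 3.2].

**THEOREM 3.2.** *Suppose that Assumptions 1.1 and 1.2 hold, and fix $\gamma,\mu\in(0,1)$. Given $x^k\in C$, let $u^k$ be any minimizer of $L(x^k,\cdot)$ on $D$, and put $\theta^k=(x^k,u^k)$. Let $h^k$ minimize $A(\theta^k,h)$ subject to $x^k+h\in C$. Put $x^{k+1}=x^k+\lambda h^k$, where $\lambda$ is the first of $1,\gamma,\gamma^2,\dots$ with*
$$
G(x^k+\lambda h^k)-G(x^k)\le\mu\lambda[A(\theta^k,h^k)-A(\theta^k,0)].
$$
*Then every limit point of $\{\theta^k\}$ is stationary, and $\{x^k\}$ converges almost surely. For $0<\epsilon\le1/4$, the expected number of $k$ with $\chi_L(\theta^k)>\epsilon$ is at most $c\log(1/\epsilon)$.*

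Both theorems are proved in Section 4. We first establish two lemmas that hold for each fixed $y$. Define the normal map
$$
\Phi(z)=z-Pz+F(z).
$$
For $0<t\le1$, tile $\mathbf R^p$ by a fixed grid of closed cubes of side $t$. A cube is *active* if it contains a point with $|\Phi(z)|\le2t$. Let $Z(t)$ be the number of active cubes.

**LEMMA 3.3.** *Under Assumption 1.1 the following hold.*

*(i) The map $\Phi$ is $\frac54$-Lipschitz, and $\chi_f(Pz)\le|\Phi(z)|$.*

*(ii) If $\theta\in\Theta$, $z=\theta-\nabla f(\theta)$ and $\chi=\chi_f(\theta)$, then*
$$
|Pz-\theta|\le\chi,\qquad|\Phi(z)|\le\tfrac54\chi,\qquad\tfrac12\chi^2\le f(\theta)-f(Pz)\le\tfrac98\chi^2.
$$

*(iii) Consider a family of points $\theta\in\Theta$ with $\chi_f(\theta)\le t$ whose values of $f$ are pairwise at least $\kappa t^2$ apart, where $\kappa>0$. A grid cube of side $t$ contains $\theta-\nabla f(\theta)$ for at most $1+4p/\kappa$ members, and for none unless it is active. Hence the family has at most $(1+4p/\kappa)Z(t)$ members.*

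*Proof.* Both $z\mapsto Pz$ and $z\mapsto z-Pz$ are nonexpansive, which gives the Lipschitz bound. Since $z-Pz\in N_\Theta(Pz)$,
$$
\nabla f(Pz)^Th\ge-|\Phi(z)|\,|h|\qquad\text{whenever }Pz+h\in\Theta. \tag{3.4}
$$
Substitution in (1.1) proves (i).

For (ii), put $g=\nabla f(\theta)$ and $h=Pz-\theta$. This $h$ attains the maximum in (1.1), and $-g^Th\ge|h|^2$. Therefore
$$
\chi^2=-2g^Th-|h|^2\ge-g^Th\ge|h|^2.
$$
The claims now follow from $\Phi(z)=-h+\nabla f(Pz)-g$ and $|f(Pz)-f(\theta)-g^Th|\le|h|^2/8$.

For (iii), part (ii) shows that any cube containing $\theta-\nabla f(\theta)$ is active. Suppose two members give points $z,z'$ in one cube. Then $|Pz-Pz'|\le\sqrt p\,t$. Applying (3.4) at both points gives
$$
|f(Pz)-f(Pz')|\le(\tfrac54\sqrt p+\tfrac p8)t^2.
$$
By (ii), the values of $f$ at the two members differ by at most $4pt^2$. This proves the count. $\square$

Call an iteration of the algorithm in Theorem 3.1 *accurate* if
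$$
|\tilde F(z)-F(z)|\le\zeta:=\frac t{4\Omega}\qquad\text{whenever }|z-z_0|\le r.
$$
The algorithm does not need to test this condition.

**LEMMA 3.4.** *In an accurate iteration, for every $l<q$,*
$$
f(w_{l+1})\le f(w_l)-\tfrac12\rho_l^2,\qquad\chi_f(w_{l+1})\le\tfrac32\rho_l. \tag{3.5}
$$
*Moreover, at least one of the following holds.*

*(A) $f(\theta^{k+1})\le f(\theta^k)-\Omega t^2/4$.*

*(B) $\chi_f(w_{q+1})\le3t/(2\Omega)$ and $f(\theta^{k+1})\le f(w_{q+1})\le f(\theta^k)-t^2/10$.*

*Proof.* Put $g_l=w_l-z_l$. We claim that, for $l\le q$,
$$
|g_l-\nabla f(w_l)|\le\zeta\qquad\text{and}\qquad|z_l-z_0|\le r.
$$
The first inequality holds at $l=0$. If it holds at $l\le q$, then $|w_l-w_0|\le r/2$ gives
$$
|z_l-z_0|\le|w_l-w_0|+|g_l-g_0|\le r/2+r/8+\zeta\le r.
$$
Accuracy then gives the first inequality at $l+1$, because $g_{l+1}=\tilde F(z_l)$ and $\nabla f(w_{l+1})=F(z_l)$. This proves the claim.

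It follows that $|w_{q+1}-\theta|\le r+t\le2r$. All three candidates are therefore admitted in Step 4.

The projection satisfies $g_l^T(w_{l+1}-w_l)\le-\rho_l^2$. Also $\Phi(z_l)=w_l-w_{l+1}+\nabla f(w_{l+1})-g_l$. Thus, for $l\le q$,
$$
f(w_{l+1})\le f(w_l)-\tfrac78\rho_l^2+\zeta\rho_l,\qquad\chi_f(w_{l+1})\le\tfrac54\rho_l+\zeta. \tag{3.6}
$$
These imply (3.5) whenever $\rho_l>4\zeta=t/\Omega$, and in particular for $l<q$.

If $\rho_q>t/\Omega$, then (3.5) also holds at $l=q$, and $\sum_{l\le q}\rho_l>r/2$. The total decrease is at least $\frac12(t/\Omega)(r/2)=\Omega t^2/4$. This is (A).

If $\rho_q\le t/\Omega$, then (3.6) gives the bound on $\chi_f$ in (B). The first step lowers $f$ by at least $t^2/8$, by Lemma 3.3(ii). Only the last step can raise $f$, and by (3.6) it does so by at most $2\zeta^2/7\le t^2/56$. Since $1/8-1/56>1/10$, we obtain (B). $\square$

## 4. Statistics

In the lemmas of this section, Assumptions 1.1 and 1.2 are in force. We begin with the distribution of the score $\nabla L$. It is quadratic in $y$, and redundancy is what keeps its density bounded.

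**LEMMA 4.1.** *For all $\theta\in\Theta$, $v\in\mathbf R^p$ and $t>0$, the set of $y\in Y_R$ with $|\nabla L(\theta)-v|\le t$ has Lebesgue measure at most $Kt^p$.*

*Proof.* Fix $\theta$, and let a dot denote the derivative in a direction $\tau\in\mathbf R^p$. Up to a term independent of $y$,
$$
\tau^T\nabla L=\sum_j\big(\tfrac12y_j^TQ_jy_j+v_j^Ty_j\big),
$$
where
$$
Q_j=-W_j^{-1}\dot W_jW_j^{-1},\qquad v_j=-W_j^{-1}\dot S_j-Q_jS_j.
$$
List the entries of $(Q_j,v_j)$ as a vector $T_j(\theta)\tau$. The matrix $T_j(\theta)$ is continuous in $\theta$, and its kernel is that of the derivative of $(S_j,W_j)$.

For a standard normal scalar $X$ and real $a,b$,
$$
\big|E\,e^{\mathrm i(aX^2/2+bX)}\big|^4=\frac{\exp(-2b^2/(1+a^2))}{1+a^2}\le\frac1{1+a^2+b^2}.
$$
Temporarily give $y$ the normal law with mean zero and covariance $R^2$ times the identity. Diagonalize each $Q_j$ and use $R\ge1$. The characteristic function of $\nabla L(\theta)$ then has absolute value at most
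$$
\prod_{j=1}^N(1+|T_j\tau|^2)^{-1/4}. \tag{4.1}
$$

We show that the integral of (4.1) is bounded uniformly in $\theta$. Split $\mathbf R^p$ according to the ordering of the numbers $|T_j\tau|$. After relabeling, consider the region where $|T_1\tau|\ge\dots\ge|T_N\tau|$.

Let $1\le a\le p$. At most $2a$ of the matrices are nonzero on $\bigcap_{j>2a}\ker T_j$. By redundancy this subspace has dimension at most $a-1$. The rows of the $T_j$ with $j>2a$ therefore have rank at least $p-a+1$. Working from $a=p$ down to $a=1$, we can choose independent rows $\lambda_a$, with $\lambda_a$ taken from some $T_j$ with $j>2a$.

On the region, each of $|T_1\tau|$, $|T_{2a}\tau|$ and $|T_{2a+1}\tau|$ is at least $|\lambda_a\tau|$. Sharing the factor $j=1$ equally among the $p$ rows, we bound (4.1) by
$$
\prod_{a=1}^p\big(1+|\lambda_a\tau|^2\big)^{-1/2-1/(4p)}.
$$
The integral of this function over $\mathbf R^p$ is $c/|\det(\lambda_1,\dots,\lambda_p)|$. For each ordering, the largest absolute determinant among the allowed choices of rows is a positive continuous function of $\theta$. It is therefore bounded below on $\Theta$.

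By Fourier inversion, $\nabla L(\theta)$ has a density bounded by $c$ under the temporary law. That law has density at least $R^{-d}/c$ on $Y_R$. The lemma follows. $\square$

We say that a nonnegative quantity has *mass at most $M$* if, for all starting points at once, it is bounded on $Y_R$ by a measurable function of $y$ whose Lebesgue integral over $Y_R$ is at most $M$. By Assumption 1.2, $\sup_{Y_R}\pi$ decreases faster than every power of $R$. Summing over $R=1,2,4,\dots$ gives the following rule, for $M$ independent of $R$:
$$
\text{mass at most }KM\text{ for every }R\quad\Longrightarrow\quad\text{expectation at most }cM. \tag{4.2}
$$
If the choices made by an algorithm are not measurable, expectations are read as outer expectations.

**LEMMA 4.2.** *For $0<t\le1$, a given cube of side $t$ is active on a subset of $Y_R$ of measure at most $Kt^p$. Moreover, $Z(t)$ has mass at most $K$.*

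*Proof.* The subset is relatively closed in $Y_R$, and so it is measurable. Let $z$ be the center of the cube. If the cube is active, then $|\Phi(z)|\le ct$. This means that $\nabla L(Pz)$ is within $c\Lambda t$ of $-\Lambda(z-Pz)$, a point that is the same for all $y\in Y_R$. Lemma 4.1 gives the first claim.

An active cube contains a point within distance 3 of $\Theta$. There are at most $ct^{-p}$ such cubes, which gives the second claim. $\square$

The next lemma is the reason why acceleration is possible without any modulus of continuity.

**LEMMA 4.3.** *For every $J\ge2$, the number of inaccurate iterations whose level satisfies $b_i=i\le J$ has mass at most $KJ^{\beta(4p+6)}$.*

*Proof.* Stack the maps $z\mapsto\nabla L_\nu(Pz)$ from (3.1). Multiply by a smooth compactly supported function that equals one within distance 1 of $\Theta$. The result is a compactly supported Lipschitz map $\Gamma$ that does not depend on $y$. For $|v|\le1$ define
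$$
\Delta_i(z,v)=\frac1{r_i}\Big[\Gamma(z+r_iv)-\Gamma(z)-\sum_{a=1}^pv_a\big(\Gamma(z+r_ie_a)-\Gamma(z)\big)\Big].
$$
Its Fourier transform in $z$ is $r_i^{-1}m_v(r_i\tau)\hat\Gamma(\tau)$, where
$$
m_v(\tau)=e^{\mathrm i\tau^Tv}-1-\sum_av_a(e^{\mathrm i\tau_a}-1).
$$
The linear terms cancel, so $|m_v(\tau)|\le c\min\{|\tau|^2,1\}$. By the geometric decrease of $r_i$ in (3.3),
$$
\sum_ir_i^{-2}|m_v(r_i\tau)|^2\le c|\tau|^2\sum_i\min\{(r_i|\tau|)^2,(r_i|\tau|)^{-2}\}\le c|\tau|^2.
$$
Plancherel's theorem now yields
$$
\sum_{i\ge2}\int_{|v|\le1}\int_{\mathbf R^p}|\Delta_i(z,v)|^2\,dz\,dv\le c\int|\Gamma'|^2<\infty. \tag{4.3}
$$

Consider an inaccurate iteration with $b_i=i$. The ball $|z-z_0|\le r_i$ lies within distance 1 of $\Theta$, and $|y^\nu|\le\Lambda$. Hence, for $|v|\le1$,
$$
|F(z_0+r_iv)-\tilde F(z_0+r_iv)|\le cr_i|\Delta_i(z_0,v)|.
$$
Since $\zeta=r_i/(4\Omega_i^3)$, it follows that
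$$
|\Delta_i(z_0,v_0)|\ge c_1\Omega_i^{-3}\qquad\text{for some }|v_0|\le1. \tag{4.4}
$$
Call a grid cube of side $t_i$ *rough* if it contains any point $z_0$ that satisfies (4.4). Roughness does not depend on $y$. Let $n_i$ be the number of rough cubes of side $t_i$.

The map $\Delta_i$ has Lipschitz constant $c/r_i$ in $z$ and $c$ in $v$. So there is a $c_2\le1$ such that (4.4) implies $|\Delta_i|\ge c_1\Omega_i^{-3}/2$ on the set
$$
|z-z_0|\le c_2t_i/\Omega_i,\qquad|v-v_0|\le c_2\Omega_i^{-3},\qquad|v|\le1.
$$
The integral of $|\Delta_i|^2$ over this set is at least $c_3t_i^p\Omega_i^{-4p-6}$. Choose one such set for each rough cube. For fixed $i$, the overlap of these sets is bounded in terms of $p$. Therefore (4.3) gives
$$
\sum_{i:\,b_i=i\le J}n_it_i^p\le cJ^{\beta(4p+6)}.
$$

Every iteration of level $i$ lowers $f$ by at least $t_i^2/8$, by Lemma 3.3(ii) and Step 4. By Lemma 3.3(iii), the number of inaccurate iterations of level $i$ is thus at most $c$ times the number of cubes that are both rough and active. By Lemma 4.2 this number has mass at most $Kn_it_i^p$. Summing over $i$ completes the proof. $\square$

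*Proof of Theorem 3.1.* (a) The candidate $w_1$ is always admitted in Step 4. Lemma 3.3(ii) therefore gives
$$
f(\theta^k)-f(\theta^{k+1})\ge\tfrac12\chi_f(\theta^k)^2.
$$
Since $f$ is bounded below on $\Theta$, we have $\chi_f(\theta^k)\to0$. Continuity of $\chi_f$ proves (a). This argument does not use Assumption 1.2.

(b) By Lemmas 3.3(iii) and 4.2, the number of iterations of any one level has mass at most $K$. An iteration of level $i$ moves the iterate by at most $2r_i$, and $\sum_ir_i<\infty$. The total length therefore has mass at most $K$. Now apply (4.2).

(c) Let $I=\lceil\log_2(1/\epsilon)\rceil$ and $J=I+\lceil\log_2\Lambda\rceil$. By (3.2), the iterations in question have level at most $J$. Each term of $\sigma$ is at most one, and $\sigma(I)\ge1/2$. Hence $\sigma(J)\le K\sigma(I)$. By (4.2) and Remark 3.1, it suffices to show that the number of iterations of level at most $J$ has mass at most $K\sigma(J)$.

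*Accurate iterations.* Divide the levels $2,3,\dots$ into consecutive blocks. The block that starts at $a$ consists of the integers $i$ with
$$
a\le i\le a+\tfrac12\log_2\Omega_a.
$$
It has at least $\frac\beta2\log_2b_a$ members, and by (3.3) each satisfies $b_i\le b_a^2$. Each complete block therefore contributes at least $\beta/4$ to $\sigma$. It follows that at most $1+4\sigma(J)/\beta$ blocks meet $[2,J]$.

Within a block, $t_a^2/\Omega_a\le t_i^2\le t_a^2$ and $\Omega_i\ge\Omega_a$. We count the two types in Lemma 3.4 separately.

For type (A), the points $\theta^k$ satisfy $\chi_f\le t_a$, and their values are pairwise at least $t_a^2/4$ apart. By Lemma 3.3(iii) there are at most $cZ(t_a)$ such iterations.

For type (B), put $t'=3t_a/(2\Omega_a)$. The points $w_{q+1}$ satisfy $\chi_f\le t'$. Their values are pairwise at least $t_a^2/(10\Omega_a)\ge\frac2{45}t'^2$ apart. There are at most $cZ(t')$ such iterations.

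By Lemma 4.2, each block contributes mass at most $K$, as required.

*Inaccurate iterations with $b_i>i$.* In this case $|B-\nabla^2f(\theta)|\le c\omega(t)$. If $|z-z_0|\le r$, then $|Pz-\theta|\le2r$. Using $\omega(2r)\le2\Omega^2\omega(t)$ and $\omega(t)=1/b_i$, we obtain
$$
|\tilde F(z)-F(z)|\le cr\,\omega(2r)\le c\,\zeta\,b_i^{5\beta-1}\le c\,\zeta\,i^{-1/2}.
$$
Such an iteration can therefore be inaccurate only if $i\le i_0$, where $i_0$ does not depend on $y$ or $\epsilon$. These levels contribute mass at most $K$.

*Inaccurate iterations with $b_i=i$.* If there are levels $i\le J$ with $b_i=i$, let $J'$ be the largest. By Lemma 4.3 these iterations have mass at most $K\sqrt{J'}$. Since $b_i\le J'$ for all $i\le J'$,
$$
\sigma(J)\ge\frac{J'-1}{\log_2J'}\ge\frac{\sqrt{J'}}c.
$$
This completes the proof of (c).

(d) Because $\sigma(J)\le J\le KI$, it remains to show that the sum of $q$ over the iterations of level at most $J$ has mass at most $KJ$.

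For inaccurate iterations use $q\le\Omega^3/2$. By the last two cases above, their contribution has mass at most $K+KJ^{\beta(4p+9)}\le K\sqrt J$.

For accurate iterations, list the points $w_{l+1}$ with $l<q$ in the order in which they are computed over the whole run. Step 4 gives $f(\theta^{k+1})\le f(w_q)$. By (3.5), each listed value is therefore at least $\rho_l^2/2$ below all earlier ones. Moreover,
$$
4^{-J}\le t/\Omega<\rho_l\le r/2\le1/4.
$$
For $2\le a\le2J$, the listed points with $t_a/2<\rho_l\le t_a$ satisfy $\chi_f\le3t_a/2$. By Lemma 3.3(iii) they number at most $cZ(3t_a/2)$. Lemma 4.2 bounds the total mass by $KJ$. $\square$

*Proof of Theorem 3.2.* At $\theta^k$, put $g=\nabla_xL$ and $H=\sum_jS_j'^TW_j^{-1}S_j'$. Then
$$
A(\theta^k,h)-A(\theta^k,0)=g^Th+\tfrac12h^THh.
$$
If $Hh=0$, then every $(S_j,W_j)$ has zero derivative in the direction $(h,0)$, and redundancy forces $h=0$. By compactness, the eigenvalues of $H$ lie in $[\alpha,1/\alpha]$ for a fixed $\alpha\in(0,1]$.

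Put $\delta=A(\theta^k,0)-A(\theta^k,h^k)$. Since $u^k$ is a minimizer over $D$, the $u$-component contributes nothing to (1.1). The monotonicity of $aM(a)$ and the optimality of $h^k$ give
$$
\frac\alpha2\chi_L(\theta^k)^2\le\delta\le\frac1{2\alpha}\chi_L(\theta^k)^2,\qquad\frac\alpha2|h^k|^2\le\delta\le-g^Th^k.
$$
For $0<\lambda\le1$ it follows that
$$
G(x^k+\lambda h^k)\le L(x^k+\lambda h^k,u^k)\le G(x^k)-\lambda\delta\Big(1-\frac{\lambda\Lambda}{4\alpha}\Big).
$$
The line search therefore accepts some $\lambda\ge1/K$. With (3.2), this gives
$$
f(\theta^k)-f(\theta^{k+1})\ge\chi_f(\theta^k)^2/K,\qquad|x^{k+1}-x^k|\le K\chi_f(\theta^k).
$$
The first inequality shows that limit points are stationary.

By Lemmas 3.3(iii) and 4.2, the number of $k$ with $t_i/2<\chi_f(\theta^k)\le t_i$ has mass at most $K$. Summing over $i\le J$, with $J$ as in the preceding proof, and using (4.2) gives the iteration bound. Summing over all $i$ with weights $Kt_i$ shows that $\{x^k\}$ has finite expected length, so it converges almost surely. $\square$

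## 5. Lower bound

Consider the models with $n=1$, $m=0$, $C=[-2,2]$ and
$$
S_1=S_2=S_3=x,\qquad V_1=V_2=V_3=3,\qquad S_4=\psi(x),\qquad V_4=1.
$$
Given a modulus $\omega$, let $\mathcal F_\omega$ consist of the functions $\psi\in C^2(\mathbf R)$ such that
$$
\psi(0)=0,\qquad|\psi|,|\psi'|,|\psi''|\le\tfrac1{10},\qquad|\psi''(x)-\psi''(x')|\le\omega(|x-x'|)\ \text{ for }x\ne x'.
$$
Let the data be independent and normal, with mean zero and variances $3,3,3,1$. Each of these models is correct with true parameter zero, has modulus $\omega$, and satisfies Assumptions 1.1 and 1.2. One choice of $\Lambda_0$ and $\eta$ serves for all of them.

A *method* knows $y$ and everything above except $\psi$. It selects points $x_1,x_2,\ldots\in\mathbf R$ and is told $\psi$, $\psi'$ and $\psi''$ at each. Each point is a measurable function of $y$, the previous answers and an independent random seed. A point that is returned as output counts as a selected point. The algorithm in Theorem 3.1 is such a method.

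**THEOREM 5.1.** *There is an absolute constant $c_*>0$ with the following property. For every modulus $\omega$ and every method, there is a $\psi\in\mathcal F_\omega$ for which the following event has probability at least $c_*$: for all $0<\epsilon\le1/4$ and all $k$, if $x_k$ is $\epsilon$-stationary, then $k\ge c_*\Psi_\omega(\epsilon)$. In particular, the expected number of evaluations is at least $c_*^2\Psi_\omega(\epsilon)$.*

*Proof.* Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(v)=v$ for $|v|\le1/2$. For a small absolute constant $\kappa\le1$, put $c_0=5+\log_2(40/\kappa)$ and
$$
i_1=2,\qquad i_{k+1}=i_k+\lceil c_0\log_2b_{i_k}\rceil,\qquad\delta_k=2^{-i_k}.
$$
Both $k$ and $1/\omega(\delta_k)$ are at most $b_{i_k}$, and $b_{i_k}\ge2$. Hence
$$
\delta_{k+1}\le\frac{\kappa\,\delta_k\,\omega(\delta_k)}{40k^4}. \tag{5.1}
$$
Since $b_i$ is nondecreasing, $\sigma(i_{k+1})-\sigma(i_k)\le c_0+1$. Consequently
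$$
\sigma(i_{k+1})\le(c_0+2)k. \tag{5.2}
$$

Let the $\xi_{k,a}$ be independent and uniform on $[-1,1]$, and define
$$
\psi(x)=\kappa\sum_{k\ge1}\frac{\delta_k^2\,\omega(\delta_k)}{k^2}\sum_{a\in\mathbf Z}\xi_{k,a}\,\varphi(x/\delta_k-a).
$$
For each $k$, at most two terms of the inner sum are nonzero at any point. The series and its first two derivatives therefore converge uniformly, and $\psi(0)=0$. Between two points at distance $s$, the second derivative of the $k$-th term changes by at most
$$
c\kappa k^{-2}\omega(\delta_k)\min\{1,s/\delta_k\}\le c\kappa k^{-2}\omega(s).
$$
Here $c$ depends only on $\varphi$. So for small $\kappa$, every realization of $\psi$ lies in $\mathcal F_\omega$.

Put $\bar y=(y_1+y_2+y_3)/3$. Fix the seed, and fix data in the set
$$
\mathcal Y=\{y:\ |\bar y|\le1,\ -2\le y_4\le-1\}.
$$
Then
$$
L'(x)=x-\bar y+(\psi(x)-y_4)\psi'(x),\qquad|L''|\le2.
$$
Because $x-L'(x)\in C$, we have $\chi_L=|L'|$ on $C$.

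Let $\mathcal B_k$ be the event, with respect to $\xi$, that $k$ is the first index with $|L'(x_k)|\le5\delta_{k+1}$. On $\mathcal B_k$ we have $|L'(x_k)|\le\delta_k$, and $|L'(x_l)|>5\delta_k$ for $l<k$. Hence
$$
|x_l-x_k|>2\delta_k\qquad\text{for all }l<k. \tag{5.3}
$$

For an integer $a$, let $\mathcal E_a$ be the event that (5.3) holds and $x_k/\delta_k-a\in[-1/2,1/2)$. These events are disjoint and cover $\mathcal B_k$.

On $\mathcal E_a$, no earlier point lies in the support of $\varphi(x/\delta_k-a)$. Changing $\xi_{k,a}$ alone therefore changes none of the first $k-1$ answers, and none of $x_1,\dots,x_k$. So once all the other coefficients are fixed, $\mathcal E_a$ holds either for no value of $\xi_{k,a}$ or for all values, with the same $x_k$. In the second case,
$$
\frac{\partial L'(x_k)}{\partial\xi_{k,a}}=\frac{\kappa\delta_k\omega(\delta_k)}{k^2}\Big[\psi(x_k)-y_4+\delta_k\varphi(x_k/\delta_k-a)\psi'(x_k)\Big]\ge\frac{\kappa\delta_k\omega(\delta_k)}{2k^2}.
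$$
By (5.1), the conditional probability that $|L'(x_k)|\le5\delta_{k+1}$ is then at most
$$
\frac{10k^2\delta_{k+1}}{\kappa\delta_k\omega(\delta_k)}\le\frac1{4k^2}.
$$
Summing over $a$ gives $\Pr(\mathcal B_k)\le1/(4k^2)$. These bounds add up to less than $1/2$. Thus, with probability at least $1/2$,
$$
|L'(x_k)|>5\delta_{k+1}\qquad\text{for every }k. \tag{5.4}
$$

By Fubini's theorem there is one realization of $\psi$ for which (5.4) has probability at least $\Pr(\mathcal Y)/2$ with respect to the data and the seed.

Suppose that (5.4) holds and that $x_k$ is $\epsilon$-stationary. Then $\delta_{k+1}<\epsilon$, so $i_{k+1}\ge\lceil\log_2(1/\epsilon)\rceil$. By (5.2), $k\ge\Psi_\omega(\epsilon)/(c_0+2)$. Take $c_*=\min\{\Pr(\mathcal Y)/2,\ 1/(c_0+2)\}$. $\square$

*Remark 5.1.* The lower bound extends to every $n\ge1$ and $m\ge0$. Give each additional parameter its own interval and three normal measurements of its own, of which it is the mean or the variance. Redundancy is preserved, and the new measurements reveal nothing about $\psi$. The quantity $\chi_L^2$ is a sum over the coordinates, so it can only increase.

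## 6. Conclusion

Under Assumptions 1.1 and 1.2, and with known derivative bounds, the optimal expected number of evaluations for models with a given modulus $\omega$ has order $\Psi_\omega(\epsilon)$. For models that are only twice continuously differentiable, this order is $\log(1/\epsilon)/\log\log(1/\epsilon)$. First derivatives and linear least-squares subproblems attain it, for scalar or vector measurements, and second derivatives do not improve it.

These results concern stationary points and the dependence on $\epsilon$. Our constants come from covering the parameter set and from a comparison with a normal density, so they can grow exponentially with the size of the problem. We have not determined their best dependence on $p$ and $N$. We also do not know whether redundancy can be weakened to nonsingularity of the Fisher information.
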